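# WEAKLY MONOTONE IMPLICIT VECTOR VARIATIONAL PROBLEMS: APPROXIMATE SOLVABILITY FOR TWO CRITERIA AND ITS FAILURE FOR THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector variational problem is weakly monotone if, for each pair of points, the monotonicity inequality holds for at least one criterion, which may change with the pair. We determine the solid ordering cones for which this condition gives a theorem of Browder–Minty type. With at most two criteria, a weakly monotone implicit vector variational problem on a weakly compact convex subset of a Banach space has $\varepsilon$-solutions for every $\varepsilon>0$, provided that its data are uniformly continuous and strongly diagonally convex. Exact solutions need not exist. They do exist if, in addition, the problem is a mixed vector variational inequality in Hilbert space whose operator has a positive modulus of weak monotonicity and a uniformly continuous derivative. Both statements fail for every solid cone with three or more criteria.

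## 1. INTRODUCTION

In infinite dimensions, continuity alone does not make a variational inequality solvable. Since the work of Minty [19] and Browder [7], the standard remedy has been monotonicity, and Mosco [20] carried this method over to implicit variational problems. Ansari, Yang and Yao [1] introduced the vector form of these problems. They showed that convexity of one of the two bifunctions is needed only in a weak form, in which the order relation is replaced by the negation of the opposite strict relation. In place of monotonicity they assumed a closedness condition on nets.

It is natural to ask whether monotonicity can be weakened in the same way. For operators $p_1,\dots,p_m$ and the Pareto order, the weak form reads
$$\max_{1\le i\le m}\ \langle p_i(x)-p_i(y),x-y\rangle\ge 0\quad\text{for all }x,y.$$
We claim no novelty for this condition, but we know of no existence theorem based on it. The available theorems assume monotonicity of all criteria [9], a pseudomonotonicity or quasimonotonicity condition designed for a Minty-type argument [4, 10, 22], or a weak closedness condition [1, 8]. Under the condition above, it can happen that no weighted sum of the criteria is monotone, and the closedness condition of [1] can fail (Remark 3.1).

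In this paper we show that the answer depends on the number of criteria.

- With at most two criteria, weak monotonicity gives approximate solutions on weakly compact convex sets, for uniformly continuous and strongly diagonally convex data (Theorem 3.1).
- Exact solutions exist if, in addition, the modulus of weak monotonicity is positive and, on every ball of a fixed radius, some weighted sum is monotone with that modulus (Theorem 3.2). In Hilbert space the local condition is automatic for operators with a positive modulus and a uniformly continuous derivative (Corollary 3.1).
- With three or more criteria these statements are false, whatever the cone (Theorem 4.1).
- With two criteria and modulus zero, exact solutions can fail to exist, even for Lipschitz data (Theorem 4.2).

The positive results rest on Browder's theorem on continua of fixed points [6], a step resembling Korpelevich's extragradient step [17], and a version of the mountain climbing theorem [14] for separately continuous functions, which we prove below. The counterexamples use the fixed point free maps of Kakutani [15] and of Benyamini and Sternfeld [3], together with Klee's idea [16] of pushing a fixed point to infinity along a ray.

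The threshold recalls the theorems of Dines [11] and Yuan [23], which hold for two quadratic forms and fail for three. The obstruction here is different, since our example with three criteria has a strongly monotone weighted sum on every small ball. Hypotheses of the type "one map for each pair of points" also occur in Stein's problem on contractive families [2, 18, 21], which concerns compositions. Corollary 3.2 is a result of that kind for convex combinations.

## 2. PRELIMINARIES

Let $K$ be a non-empty weakly compact convex subset of a real Banach space $X$. Continuity refers to norm topologies unless stated otherwise. Let $Y$ be a Banach space and $C\ne Y$ a closed convex cone, and fix $e\in\operatorname{int}C$. The set of *weights*
$$S=\{s\in Y^*: s\ge0\text{ on }C,\ s(e)=1\}$$
is convex and weak* compact. We have $y\notin-\operatorname{int}C$ if and only if $\max_{s\in S}s(y)\ge0$. The *number of criteria* is
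$$m(C)=\dim Y/(C\cap-C).$$
Thus $m(\mathbb R^m_+)=m$, and $m(C)\le2$ exactly when $S$ is a point or a segment.

Given $\varphi,g:K\times K\to Y$, put
$$F(x,y)=\varphi(x,y)+g(x,y)-\varphi(x,x)-g(x,x),\qquad V(x,y)=-F(x,y)-F(y,x).$$
Write $F_s=s\circ F$ and $V_s=s\circ V$. The *implicit vector variational problem* (IVVP) of [1] is to find $\bar x\in K$ such that
$$F(\bar x,y)\notin-\operatorname{int}C\quad\text{for all }y\in K.$$
If $F(x,y)=\langle p(x),y-x\rangle$ with $p:K\to L(X,Y)$, this is the *vector variational inequality* (VVI) for $p$, and $V(x,y)=\langle p(x)-p(y),x-y\rangle$.

For $\varepsilon\ge0$, a point $x\in K$ is an *$\varepsilon$-solution* if $F(x,y)+\varepsilon e\notin-\operatorname{int}C$ for all $y\in K$. It is an *$\varepsilon$-solution with weight $s$* if $F_s(x,y)\ge-\varepsilon$ for all $y\in K$. The second property implies the first. If $F(x,\cdot)$ is $C$-convex, the first implies the second for some $s$, by separation.

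We call $F$ *weakly $C$-monotone with modulus $c\ge0$* if $V(x,y)-c\|x-y\|^2e\notin-\operatorname{int}C$ for all $x,y\in K$. Equivalently,
$$\max_{s\in S}V_s(x,y)\ge c\|x-y\|^2\quad\text{for all }x,y\in K.\tag{1}$$
If no modulus is mentioned, then $c=0$. The same terms apply to an operator $p$.

As in [1], $F$ is *strongly $C$-diagonally convex* if $\sum_j t_jF(x,y_j)\in C$ whenever $x=\sum_jt_jy_j$ is a convex combination of points of $K$. This holds if $\varphi$ and $g$ are $C$-convex in the second variable.

A *continuum* is a non-empty compact connected Hausdorff space. We use the following known results.

**Lemma 2.1.** [6] Let $D\subset\mathbb R^n$ be non-empty, compact and convex, and let $\Psi:D\times[0,1]\to D$ be continuous. Then $\{(x,s):\Psi(x,s)=x\}$ contains a continuum meeting both $D\times\{0\}$ and $D\times\{1\}$.

**Lemma 2.2.** (See [12, Section 6.1].)

(a) Let $E^+,E^-$ be closed subsets of a compact Hausdorff space $D$. If no continuum in $D$ meets both, then $D$ is the union of disjoint closed sets $D^+\supset E^+$ and $D^-\supset E^-$.

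(b) Each component of a proper closed subset of a continuum meets the boundary of that subset.

**Lemma 2.3.** [5, 20] Let $f:K\times K\to\mathbb R$ be continuous in the first variable, and convex and lower semicontinuous in the second. If $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y$, then $f(\bar x,\cdot)\ge0$ for some $\bar x\in K$.

From now on $B$ is the closed unit ball of $\ell^2$.

**Lemma 2.4.**

(a) There is a Lipschitz map $G:B\to\ell^2$ such that, for all $z\in B$ and $\beta,t\ge0$,
$$\min_{y\in B}\langle\beta z+tGz,y-z\rangle\le2\beta-t.$$

(b) For the polynomial map $Gz=(1-\|z\|^2,z_1,z_2,\dots)$, this minimum is negative whenever $t\ge\beta>0$.

*Proof.* (a) By [3], there are $d>0$ and a Lipschitz map $\Phi:B\to B$ with $\|z-\Phi z\|\ge d$ for all $z$. Take $Gz=(z-\Phi z)/d^2$ and $y=\Phi z$.

(b) This map is a variant of the one in [15]. Suppose the minimum is zero. Then $\beta z+tGz=-\nu z$ for some $\nu\ge0$, with $\nu=0$ if $\|z\|<1$. If $\|z\|=1$, then $z$ is an eigenvector of the right shift, which has none. If $\|z\|<1$, then $z_1\ne0$ and $|z_{n+1}|\ge|z_n|$ for all $n$, which is impossible in $\ell^2$. □

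## 3. EXISTENCE RESULTS

The duality pairing is only separately continuous in the weak topologies. Our first lemma is a connectedness principle that needs no more than this.

**Lemma 3.1.** Let $\Sigma$ be a continuum, $\lambda:\Sigma\to[0,1]$ a continuous surjection, and $\sigma:\Sigma\times\Sigma\to\mathbb R$ a separately continuous function. Suppose that, for some $\eta>0$,
$$\sigma(q,q')\ne0\quad\text{whenever }|\lambda(q)-\lambda(q')|\le\eta.$$
Then $\sigma$ has a single sign on $\lambda^{-1}(0)^2\cup\lambda^{-1}(1)^2$.

*Proof.* Fix an integer $n\ge2/\eta$. For $1\le i\le j\le n$, put $Z_{i,j}=\lambda^{-1}[(i-1)/n,j/n]$ and $Z_i=Z_{i,i}$. Say that a continuum *spans* $(i,j)$ if it lies in $Z_{i,j}$ and meets $Z_i$ and $Z_j$.

Suppose that $L$ spans $(i,j)$ and $i\le h<j$. By Lemma 2.2(b), every point of $L\cap Z_i$ lies in a subcontinuum of $L$ that spans $(i,h)$ and reaches the level $\lambda=h/n$. Symmetrically, for $i\le h\le j$, every point of $L\cap Z_j$ lies in a subcontinuum spanning $(h,j)$.

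We prove the following claim by induction on $j-i$. The lemma is the case $L=L'=\Sigma$.

> If $L$ and $L'$ span $(i,j)$, then $\sigma$ has a single sign on the union of $(L\cap Z_i)\times(L'\cap Z_i)$ and $(L\cap Z_j)\times(L'\cap Z_j)$.

If $j-i\le1$, then $\sigma$ has no zero on $L\times L'$. Its sign is constant there, by connectedness in each variable.

Let $j-i\ge2$, and fix $q\in L\cap Z_i$. Choose a continuum $M\subset L$ that contains $q$, spans $(i,j-1)$, and contains a point $r$ with $\lambda(r)=(j-1)/n$. Note that $r\in Z_{j-1}\cap Z_j$. Colour each $q'\in L'\cap Z_i$ by the sign of $\sigma(q,q')$, and each $q'\in L'\cap Z_j$ by the sign of $\sigma(r,q')$. Since $Z_i\cap Z_j=\emptyset$, the colour classes $E^+$ and $E^-$ are disjoint compact sets.

Suppose that both are non-empty. Put $D=L'\cap Z_{i,j-1}$, so that $L'=D\cup E^+\cup E^-$. Some continuum $N\subset D$ meets both classes. Otherwise Lemma 2.2(a) would split $L'$ into the disjoint closed sets $D^+\cup E^+$ and $D^-\cup E^-$. There are three cases.

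1. $N$ meets $Z_i$ and $Z_j$. Then $N$ spans $(i,j-1)$, and $N\cap Z_j\subset Z_{j-1}$. Apply the induction hypothesis to $M$ and $N$.
2. $N$ meets $Z_i$ but not $Z_j$. Then $N$ spans $(i,h)$ for some $h\le j-1$. Apply the hypothesis to a subcontinuum of $L$ through $q$ spanning $(i,h)$, and to $N$.
3. $N$ meets $Z_j$ but not $Z_i$. Then $N$ spans $(h,j-1)$ for some $h\ge i$. Apply the hypothesis to a subcontinuum of $M$ through $r$ spanning $(h,j-1)$, and to $N$.

In each case all coloured points of $N$ have the same colour, a contradiction.

Hence $\sigma(q,\cdot)$ has a single sign on $L'\cap Z_i$, and this is also the sign of $\sigma(r,\cdot)$ on $L'\cap Z_j$. The induction hypothesis is invariant under interchanging the variables of $\sigma$ and under replacing $\lambda$ by $1-\lambda$. Therefore $\sigma$ has a single sign on each of the two products in the claim. The two signs agree because $r\in L\cap Z_j$. □

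**Lemma 3.2.** Let $f:K\times K\to\mathbb R$ vanish on the diagonal and be strongly $\mathbb R_+$-diagonally convex. Suppose that the functions $f(\cdot,y)$, $y\in K$, have a common modulus of continuity. Then:

(a) for each $\delta>0$ there is a bounded continuous map $T:K\to X^*$ such that $\langle Tx,y-x\rangle\le f(x,y)+\delta$ for all $x,y\in K$;

(b) the lower semicontinuous convex envelope of $f$ in the second variable also vanishes on the diagonal, and has the same modulus of continuity in the first variable.

*Proof.* (a) Since $K$ is convex, there is $L>0$ with $|f(x,y)-f(x',y)|\le\delta/4+L\|x-x'\|$. For a convex combination $y=\sum t_jy_j$, diagonal convexity at $y$ gives
$$\sum t_jf(x,y_j)+\delta/4\ge-L\|y-x\|.$$
Separate the convex hull of the epigraph of $f(x,\cdot)+\delta/4$ from the open convex set $\{(y,r)\in X\times\mathbb R:r<-L\|y-x\|\}$. This yields $x^*\in X^*$ with $\|x^*\|\le L$ and
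$$\langle x^*,y-x\rangle\le f(x,y)+\delta/4\quad\text{for all }y\in K.$$
It follows that $\langle x^*,y-x'\rangle\le f(x',y)+\delta$ whenever $\|x'-x\|<\delta/(4L)$. A partition of unity now gives $T$.

(b) By (a), the envelope is finite and is at least $-\delta$ on the diagonal, for every $\delta>0$. Taking envelopes preserves order and commutes with adding constants, so it preserves the modulus. □

**Theorem 3.1.** Let $K$ be a non-empty weakly compact convex subset of a Banach space, and let $m(C)\le2$. Suppose that

(i) $F$ is strongly $C$-diagonally convex;

(ii) the maps $F(\cdot,y)$, $y\in K$, have a common modulus of continuity;

(iii) $F$ is weakly $C$-monotone.

Then, for every $\varepsilon>0$, IVVP has an $\varepsilon$-solution with some weight.

*Proof.* Composing $F$ with the two end points of $S$, we may assume that $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Identify $S$ with $[0,1]$, so that $F_s=(1-s)F_0+sF_1$. We use this notation for other quantities indexed by $0,1$ as well. By Lemma 3.2(b), we may replace $F_0$ and $F_1$ by their envelopes. This only increases $V_0$ and $V_1$, and an $\varepsilon$-solution with weight $s$ of the new problem is one of the old problem.

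Suppose that there is no $\varepsilon$-solution.

*Step 1: linearization.* For each $x$ there is $y$ with $F_i(x,y)<-\varepsilon$ for $i=0,1$. By convexity and a partition of unity, there is a continuous $u:K\to K$ with $F_i(x,u(x))<-\varepsilon$. By (ii), we can choose $\tau\in(0,1)$ so that $Rx=x+\tau(u(x)-x)$ satisfies $F_i(Rx,u(x))\le-\varepsilon/2$ for all $x$.

Put $\delta=\tau\varepsilon/8$, and let $T_i$ be given by Lemma 3.2(a) for $F_i$. Then $\langle T_iRx,u(x)-Rx\rangle\le-\varepsilon/4$. Since $x-Rx=-\frac{\tau}{1-\tau}(u(x)-Rx)$, we get
$$\langle T_iRx,x-Rx\rangle\ge2\delta\quad\text{for }x\in K,\ i=0,1.\tag{2}$$
Condition (iii) gives
$$\max_{i=0,1}\ \langle T_iz-T_iz',z-z'\rangle\ge-2\delta\quad\text{for }z,z'\in K.\tag{3}$$

*Step 2: finite-dimensional problems.* Let $A\subset K$ be finite and non-empty. Consider the pairs $(x,s)\in\operatorname{co}A\times[0,1]$ such that $\langle T_sRx,y-x\rangle\ge0$ for all $y\in\operatorname{co}A$. Fix a Euclidean structure on $\operatorname{span}A$, and regard the restriction of $T_sRx$ as a vector there. These pairs are then the fixed points of $(x,s)\mapsto\operatorname{proj}_{\operatorname{co}A}(x-T_sRx)$. By Lemma 2.1, they include a continuum $\Gamma_A$ joining $s=0$ to $s=1$. By (2),
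$$\langle T_sRx,y-Rx\rangle\ge2\delta\quad\text{for }(x,s)\in\Gamma_A,\ y\in A.\tag{4}$$

*Step 3: a limit continuum.* For $(x,s)\in K\times[0,1]$ and $z=Rx$, put
$$\pi(x,s)=\big(s,\ z,\ T_0z,\ T_1z,\ \langle T_0z,z\rangle,\ \langle T_1z,z\rangle\big).$$
Give the second coordinate the weak topology and the next two the weak* topology. Then $\pi$ is continuous, and the closure $\Omega$ of its range is compact and Hausdorff. Denote points of $\Omega$ by $q=(s,z,t_0,t_1,a_0,a_1)$, and let
$$\Omega_A=\{q\in\Omega:\ a_s-\langle t_s,y\rangle\le-2\delta\ \text{ for all }y\in A\}.$$
These sets are compact and decrease as $A$ grows. By (4), $\pi(\Gamma_A)\subset\Omega_A$.

The intersection $\bigcap_A\Omega_A$ contains a continuum $\Sigma$ joining $s=0$ to $s=1$. Indeed, otherwise Lemma 2.2(a) and normality would cover the intersection by disjoint open sets $U\subset\{s<1\}$ and $U'\subset\{s>0\}$. By compactness, $U\cup U'$ would contain some $\Omega_A$, and hence the connected set $\pi(\Gamma_A)$. This is impossible.

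*Step 4: signs.* For $q,q'\in\Omega$ define
$$v_i(q,q')=\big(a_i-\langle t_i,z'\rangle\big)+\big(a_i'-\langle t_i',z\rangle\big).$$
These functions are separately continuous. Passing to the limit in (3), one variable at a time, we obtain
$$\max(v_0,v_1)\ge-2\delta\quad\text{on }\Omega\times\Omega.$$
For $q,q'\in\Sigma$, use the inequality defining $\Omega_A$ with $y=z'$ for $q$, and with $y=z$ for $q'$. All coordinates are bounded, so there is a constant $N>0$ such that
$$(1-s)v_0(q,q')+s\,v_1(q,q')\le-4\delta+N|s-s'|.$$
Hence $\sigma=v_1-v_0$ does not vanish on $\Sigma\times\Sigma$ when $|s-s'|\le\delta/N$. The same two inequalities give $\sigma>0$ when $s=s'=0$, and $\sigma<0$ when $s=s'=1$. This contradicts Lemma 3.1.

Thus an $\varepsilon$-solution exists, and by convexity it has a weight. □

The next construction forces the weight of a solution to be close to a prescribed function of that solution. We use it both to obtain exact solutions and to build a counterexample.

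Let $k\in\{1,2\}$, and let $G$ be one of the maps in Lemma 2.4. For $w\in\mathbb R^k$ and $z=(z^1,\dots,z^{2k})\in B^{2k}$, put
$$G_wz=(w_1Gz^1,\,-w_1Gz^2,\ \dots,\ w_kGz^{2k-1},\,-w_kGz^{2k}).$$
Products carry the $\ell^2$-sum norm.

**Lemma 3.3.** Let $(F_s)$ be real bifunctions on $K$ that vanish on the diagonal and depend affinely on $s$ in a compact convex set $S\subset\mathbb R^k$. Assume (1) with $c>0$. Assume also that, for some $\rho>0$ and some Lipschitz map $\mu:K\to S$,
$$V_{\mu(x)}(x,x')\ge c\|x-x'\|^2\quad\text{whenever }\|x-x'\|\le\rho.\tag{5}$$
For $\alpha,\beta>0$ define bifunctions on $K\times B^{2k}$ by
$$\widetilde F_s\big((x,z),(x',z')\big)=F_s(x,x')+\alpha\langle\beta z+G_{s-\mu(x)}z,\ z'-z\rangle.$$

(a) For each $\beta$ and all sufficiently small $\alpha$, the family $\widetilde F$ satisfies (1) and (5) with some positive modulus.

(b) If $(x,z)$ is an $\varepsilon$-solution for $\widetilde F$ with weight $s$, then $x$ is an $\varepsilon$-solution for $F$ with weight $s$. Moreover $|s-\mu(x)|\le6\beta$, provided that either $G$ is as in Lemma 2.4(a) and $\varepsilon\le\alpha\beta$, or $G$ is as in Lemma 2.4(b) and $\varepsilon=0$.

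*Proof.* (a) We have
$$\widetilde V_s=V_s(x,x')+\alpha\beta\|z-z'\|^2+\alpha\langle G_{s-\mu(x)}z-G_{s-\mu(x')}z',\ z-z'\rangle.$$
Below, $N$ is a constant independent of $\alpha$. If $\|x-x'\|\le\rho$, take $s=\mu(x)$. The last term is then at least
$$-\alpha N\|x-x'\|\,\|z-z'\|\ \ge\ -\frac{\alpha\beta}2\|z-z'\|^2-\frac{\alpha N^2}{2\beta}\|x-x'\|^2.$$
If $\|x-x'\|>\rho$, take $s$ from (1). The last term is then at least $-\alpha N\ge-\alpha N\rho^{-2}\|x-x'\|^2$. For small $\alpha$, both cases give
$$\widetilde V_s\ge\frac c2\|x-x'\|^2+\frac{\alpha\beta}2\|z-z'\|^2.$$

(b) Taking $z'=z$ proves the first assertion. One of the $2k$ coefficients in $G_{s-\mu(x)}$ is a number $t\ge|s-\mu(x)|/2$. Vary only the corresponding factor of $z$. Lemma 2.4 gives $t\le3\beta$ in the first case and $t<\beta$ in the second. □

**Theorem 3.2.** In addition to the hypotheses of Theorem 3.1, suppose that there are $c,r>0$ such that

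(iv) $F$ is weakly $C$-monotone with modulus $c$;

(v) for each $x\in K$ there is $s\in S$ with $V_s(y,y')\ge c\|y-y'\|^2$ for all $y,y'\in K$ within distance $r$ of $x$.

Then IVVP has a solution.

*Proof.* Make the same reductions as in Theorem 3.1. They preserve (iv) and (v). Let $\mu_0(x)\in[0,1]$ be a weight as in (v). Put $\rho=r/2$, $K_x=\{y\in K:\|y-x\|\le\rho\}$, and
$$\mu(x)=\inf_{y\in K}\{\mu_0(y)+\|x-y\|/\rho\}.$$
Then $\mu$ is Lipschitz and $\inf_{K_x}\mu_0\le\mu(x)\le\mu_0(x)$. The weights $s$ for which $V_s(y,y')\ge c\|y-y'\|^2$ on $K_x\times K_x$ form a closed interval containing $\mu_0(K_x)$. This interval therefore contains $\mu(x)$. In particular, (5) holds.

By (ii), $M=\sup|F_1-F_0|$ is finite. Choose $\beta>0$ with $(1+6M)\beta<c\rho^2$. Form $\widetilde F$ as in Lemma 3.3(a), with $\alpha\le1$ and with $G$ from Lemma 2.4(a). Theorem 3.1 gives an $\alpha\beta$-solution $(x,z)$ for $\widetilde F$ with some weight. By Lemma 3.3(b),
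$$F_{\mu(x)}(x,y)\ge-\beta-6M\beta>-c\rho^2\quad\text{for all }y\in K.$$
By Lemma 2.3, there is $\bar x\in K_x$ with $F_{\mu(x)}(\bar x,\cdot)\ge0$ on $K_x$. Then
$$c\|\bar x-x\|^2\le V_{\mu(x)}(\bar x,x)<c\rho^2.$$
So $K_x$ is a neighbourhood of $\bar x$ in $K$. The convex function $F_{\mu(x)}(\bar x,\cdot)$ has the local minimum $0$ at $\bar x$, and hence it is non-negative on $K$. □

**Corollary 3.1.** Let $K$ be a non-empty closed bounded convex subset of a Hilbert space $X$, and let $m(C)\le2$. Suppose that

(i) $f:K\to Y$ is $C$-convex and uniformly continuous;

(ii) $p$ is a $C^1$ map from a neighbourhood of $K$ to $L(X,Y)$, and $p'$ is uniformly continuous on $K$;

(iii) $p$ is weakly $C$-monotone on $K$ with modulus $c>0$.

Then there is $\bar x\in K$ such that
$$\langle p(\bar x),y-\bar x\rangle+f(y)-f(\bar x)\notin-\operatorname{int}C\quad\text{for all }y\in K.$$

*Proof.* The function $f$ cancels in $V$, and only (v) needs proof. Fix $x\in K$ and put $Q_i(h)=\langle p_i'(x)h,h\rangle$ for $i=0,1$. Apply (1) to $x+t(y-x)$ and $x+t(y'-x)$, divide by $t^2$, and let $t\downarrow0$. This gives $\max_iQ_i(h)\ge c\|h\|^2$ on the linear space $E=\bigcup_{t>0}t(K-K)$.

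By Dines' theorem [11], the joint range of two real quadratic forms is convex. This holds in any dimension, since it suffices to check it on planes. Separate the joint range of the forms $Q_i-c\|\cdot\|^2$ on $E$ from the open negative quadrant. We obtain $s\in[0,1]$ with $Q_s\ge c\|\cdot\|^2$ on $E$. Uniform continuity of $p'$ now gives (v) with modulus $c/2$ and a radius independent of $x$. □

**Corollary 3.2.** Let $K$ be as in Corollary 3.1, and let $\Phi_0,\Phi_1:K\to K$ be uniformly continuous. Suppose that $\min_i\|\Phi_ix-\Phi_iy\|\le\|x-y\|$ for all $x,y\in K$. Then
$$\inf\{\|x-(1-s)\Phi_0x-s\Phi_1x\|:\ x\in K,\ s\in[0,1]\}=0.$$

*Proof.* Apply Theorem 3.1 to $p_i(x)=x-\Phi_ix$, and test with $y=(1-s)\Phi_0x+s\Phi_1x$. □

**Remark 3.1.** (a) Apply Lemma 3.3 with $K=S=[0,1]$, $F_s(x,y)=x(y-x)$, $\mu(x)=x$, $\beta=1/2$ and the polynomial $G$. The resulting operator satisfies the hypotheses of Corollary 3.1. For every $s$, however, Lemma 2.4(b) shows that the scalar inequality with weight $s$ has no solution on one of the sets $\{0\}\times B^2$ and $\{1\}\times B^2$. In particular, no weighted sum of the criteria is monotone.

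(b) The operator $p(x)=(e_1+x,\,e_1-x)$ on $B$, where $(e_n)$ is the standard basis, also satisfies these hypotheses. It violates condition (iv) of [1, Theorem 3.1] for the weak topology: take $x_n=e_n$ for $n\ge2$, $x=0$ and $y=-e_1$.

## 4. NONEXISTENCE RESULTS

Throughout this section we identify $\ell^2$ with $L^2(\mathbb R)$ when convenient.

**Theorem 4.1.** Let $m(C)\ge3$, possibly infinite. There are a closed bounded convex set $K$ in a separable Hilbert space and a Lipschitz operator $p$ on $K$ such that conditions (i)–(v) of Theorems 3.1 and 3.2 hold, but the VVI has no $\varepsilon$-solution for some $\varepsilon>0$. There is also a $C^\infty$ operator, with all derivatives bounded on $K$, which satisfies (i)–(v) and whose VVI has no solution.

*Proof.* We construct a problem satisfying (1) and (5) in which the weight of an approximate solution is never close to the value of $\mu$ there. Lemma 3.3 will then remove all solutions. Identify $\mathbb R^2$ with $\mathbb C$.

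*Step 1: an immersed strip.* Choose a smooth unit-speed curve $\gamma:\mathbb R\to\mathbb C$ such that $\gamma(t)=t$ for $t\le4$, $\operatorname{Re}\gamma(t)\ge4$ for $t\ge4$, and $\gamma$ is periodic for large $t$. For instance, let it run into a circle and go round it forever. For $\zeta=t+in$ and $j=1,\dots,4$, put
$$\Gamma(\zeta)=\gamma(t)+in\gamma'(t),\qquad D_j=\{\zeta:\ t\ge-jd,\ |n|\le jd\}.$$
By compactness and periodicity, we can choose $d,\ell\in(0,1/8)$ so that $\Gamma$ is a diffeomorphism on each part of $D_4$ of length $2\ell$, with uniform bounds on the derivatives of each order of the inverses. On $D_4$ we have $\Gamma(\zeta)=\zeta$ for $t\le4$, and $\operatorname{Re}\Gamma(\zeta)\ge7/2$ for $t\ge4$.

For $j=1,2,3$, choose a smooth function $\chi_j$ with values in $[0,1]$ that equals $1$ near $D_j$, is supported in the interior of $D_{j+1}$, and is independent of $t$ for $t\ge0$.

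The set $D_4\setminus D_1$ is simply connected, and $|\Gamma|\ge d$ on it. So $\Gamma$ has a smooth logarithm $\Lambda$ there. Since $\operatorname{Re}\Gamma>0$ for $t>0$, the function $\Lambda$ is bounded and eventually periodic in $t$. For a constant $\nu>0$ to be fixed later, define on $D_4$
$$W=\exp\big((1-\chi_1)\Lambda-\nu\chi_2\big),$$
where $(1-\chi_1)\Lambda=0$ on $D_1$. Then $W$ has bounded derivatives of all orders, $\inf|W|>0$, and $W=\Gamma$ outside $D_3$. Outside $D_2$, $W$ is a positive multiple of $\Gamma$. On $D_2$, $W\to0$ uniformly as $\nu\to\infty$.

*Step 2: separating the sheets of the strip.* Let $b(t)\in L^2(\mathbb R)$ be the translate by $t$ of a smooth function of norm one supported in $[0,\ell]$. Put $a(t)=\chi(t)b(t)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ for $t\le2$, and $\chi=1$ for $t\ge3$. Let $\omega:\ell^2\to[0,1]$ be a smooth radial function equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. For $(\xi,x)\in\mathbb C\times\ell^2$, put
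$$P(\xi,x)=\sum\chi_3(\zeta)\,\omega\big(x-a(t)\big)\,a(t),\qquad \mu(\xi,x)=\sum\omega\big(4(x-a(t))\big)\big(\xi-W(\zeta)\big).$$
Both sums run over all $\zeta=t+in\in D_4$ with $\Gamma(\zeta)=\xi$.

If $\operatorname{Re}\xi<7/2$, the only possible index is $\zeta=\xi$. If $\operatorname{Re}\xi>3$, all indices have $t>3$, and in that range $\|a(t)-a(t')\|=\sqrt2$ whenever $|t-t'|\ge\ell$. Hence, near any $(\xi,x)$, at most one branch of $\Gamma^{-1}$ contributes to the two sums. It follows that $P$ and $\mu$ are smooth and bounded, with bounded derivatives of all orders. Also $\|P\|\le1$, and $P(\xi,\cdot)=0$ for $|\xi|\le2$.

Let $\kappa\ge1$ be a Lipschitz constant of $P$; it does not depend on $\nu$. Fix $\nu$ so large that $\kappa\langle\Gamma,W\rangle\ge-1/2$ on $D_4$. Put $\theta=\min(d,\inf|W|)$. We record three facts.

**(A)** If $\mu(\xi,x)\ne0$ and $\zeta=t+in$ is the contributing index, then $P(\xi,x')=a(t)$ whenever $\|x'-x\|\le1/8$.

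Indeed, in this case $\zeta\in D_3$ and $\|x-a(t)\|\le1/8$.

**(B)** We have $\kappa\langle\xi,\xi-\mu(\xi,x)\rangle\ge-1/2$.

Indeed, $\xi-\mu$ is either $\xi$ or a convex combination of $\xi=\Gamma(\zeta)$ and $W(\zeta)$.

**(C)** If $\|x-P(\xi,x)\|\le1/16$, then $|\xi-\mu(\xi,x)|\ge\theta$.

Indeed, if $\mu\ne0$, then (A) gives $\|x-a(t)\|\le1/16$, so $\xi-\mu=W(\zeta)$. If $|\xi|<d$, then $\zeta=\xi$ and $P=a(t)=0$, so again $\xi-\mu=W(\zeta)$. In the remaining case $|\xi-\mu|=|\xi|\ge d$.

*Step 3: the weights.* Since $m(C)\ge3$, the set $S$ contains three linearly independent functionals. Their values on two vectors $y_1,y_2\in Y$ can be prescribed arbitrarily. We can therefore arrange that the image of $S$ under $s\mapsto(s(y_1),s(y_2))$ contains a disc about $0$ which contains the range of $\mu$.

We use only operators of the form
$$\langle p(u),h\rangle=\langle T^0u,h\rangle e+\langle T^1u,h\rangle y_1+\langle T^2u,h\rangle y_2.$$
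For these, a weight matters only through its image. So we write $S$ for this compact convex subset of $\mathbb R^2$, and specify $p$ by the affine family $T_s=T^0+s_1T^1+s_2T^2$.

*Step 4: the auxiliary problem.* On $K_0=S\times B$, put
$$T_s(\xi,x)=\Big(M(\xi-s),\ \ x-P(\xi,x)+\kappa\langle\xi,\xi-s\rangle x\Big).$$
Here $M=N^2+1$, where $N$ is a Lipschitz constant of the second component with respect to $\xi$, uniform in $s$ and $x$.

For $s=0$ and fixed $\xi$, the second component is monotone in $x$ with modulus $1$. This is because either $P(\xi,\cdot)=0$ or $\kappa|\xi|^2\ge\kappa$. For $s=\mu(\xi,x)\ne0$ and $\|x'-x\|\le1/8$, facts (A) and (B) show that its increment from $(\xi,x')$ to $(\xi,x)$ is $x-x'$ multiplied by a number at least $1/2$. In both situations,
$$V_s\ge M|\xi-\xi'|^2+\tfrac12\|x-x'\|^2-N|\xi-\xi'|\,\|x-x'\|\ge\tfrac14\big(|\xi-\xi'|^2+\|x-x'\|^2\big).$$
Thus (1) and (5) hold with $c=1/4$ and $\rho=1/8$.

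Let $(\xi,x)$ be an $\varepsilon$-solution with weight $s$. Testing with $(s,x)$ and with $(\xi,P(\xi,x))$ gives
$$M|\xi-s|^2\le\varepsilon,\qquad\|x-P(\xi,x)\|^2\le\varepsilon+2\kappa|\xi|\,|\xi-s|.$$
By (C), there is $\varepsilon_0>0$ such that
$$|s-\mu(\xi,x)|\ge\theta/2\quad\text{whenever }\varepsilon\le\varepsilon_0.\tag{6}$$

*Step 5: conclusion.* Apply Lemma 3.3 with $k=2$ and $\beta=\theta/13$. We obtain a Lipschitz operator on $K=K_0\times B^4$ that satisfies (1) and (5) with a positive modulus. Conditions (i)–(iv) follow. Since the operator is Lipschitz,
$$|\widetilde V_s(u,u')-\widetilde V_{s'}(u,u')|\le N'|s-s'|\,\|u-u'\|^2$$
for some constant $N'$. Together with (5) and the Lipschitz continuity of $\mu$, this gives (v) with half the modulus.

If $G$ is taken from Lemma 2.4(a), then (6) and Lemma 3.3(b) exclude $\varepsilon$-solutions for $\varepsilon=\min(\varepsilon_0,\alpha\beta)$. If $G$ is taken from Lemma 2.4(b), they exclude exact solutions, and the operator is smooth with all derivatives bounded on $K$. □

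**Corollary 4.1.** Let $C\neq Y$ be a closed convex cone with non-empty interior. Consider VVIs on non-empty closed bounded convex subsets of Hilbert spaces. The following are equivalent.

(a) $m(C)\le2$.

(b) Every VVI with a Lipschitz, weakly $C$-monotone operator has an $\varepsilon$-solution for each $\varepsilon>0$.

(c) Every VVI whose operator satisfies (ii) and (iii) of Corollary 3.1 has a solution.

*Proof.* Combine Theorem 3.1, Corollary 3.1 and Theorem 4.1. □

Finally, one cannot take $\varepsilon=0$ in Theorem 3.1. This is in contrast with the scalar theorem of Hartman and Stampacchia [13].

**Theorem 4.2.** Let $m(C)=2$. There is a Lipschitz, weakly $C$-monotone operator on $B\times B^2$ whose VVI has no solution.

*Proof.* Parametrize $S$ affinely by $[0,2]$. Let $b$ be a smooth unit-speed curve on the unit sphere of $\ell^2$ that tends weakly to $0$ at $+\infty$. A rescaling of the curve in Step 2 above will do. Put $h(0)=0$ and $h(\xi)=\xi^4b(1/\xi)/200$ for $0<\xi\le1$. Then $\|h'(\xi)\|\le\xi^2/40$, so
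$$\|h'(\xi)\|^2\le\|h(\xi)\|/8.\tag{7}$$
The set $E=\{\sqrt{1-\xi}\;b(1/\xi):0<\xi\le1\}$ contains $0$ and misses the unit sphere. It is norm closed, because $b$ has no norm cluster point at $+\infty$. For $x\in B$, put
$$\xi=1-\|x\|^2,\qquad w=\tfrac14\big(\|h(\xi)\|+\operatorname{dist}(x,E)\big),\qquad\mu=\xi+w.$$
These are Lipschitz functions of $x$, and $0<w\le1$. With the polynomial $G$, $k=1$ and a constant $\alpha>0$, define
$$T_s(x,z)=\Big((s-\xi)x-h(\xi),\ \ \alpha w^2\,(wz+G_{s-\mu}z)\Big).$$

Suppose that $(x,z)$ is a solution with weight $s$. We claim that $|s-\mu|\ge w$. This is clear if $s\le\xi$, so let $s>\xi$. If $\|x\|=1$, testing with $(0,z)$ gives $s=0=\xi$, a contradiction. Hence $\|x\|<1$ and $(s-\xi)x=h(\xi)$. Then $x\in E$ and $s-\xi\ge\|h(\xi)\|=4w$, which proves the claim. Lemma 2.4(b), with $\beta=w$, now gives a contradiction in one factor of $B^2$.

It remains to prove weak monotonicity. Take $(x,z)$ and $(x',z')$, labelled so that $w\ge w'$. Choose $s=(\xi+\xi')/2+w\in[0,2]$. The first component contributes to $V_s$ the amount
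$$w\|x-x'\|^2+\tfrac12(\xi-\xi')^2-\langle h(\xi)-h(\xi'),x-x'\rangle.$$
By (7), $\|h(\xi)-h(\xi')\|^2\le\frac w2(\xi-\xi')^2$. So this amount is at least $\frac34w\|x-x'\|^2$.

The numbers $|s-\mu|$, $|s-\mu'|$ and $w-w'$ are each at most a constant times $\|x-x'\|$. Therefore, for a constant $N>0$ independent of $\alpha$, the second component contributes at least
$$\alpha w^3\|z-z'\|^2-\alpha Nw^2\|x-x'\|\,\|z-z'\|\ \ge\ -\tfrac14\alpha N^2w\|x-x'\|^2.$$
With $\alpha=N^{-2}$ we obtain $V_s\ge0$. □

**Remark 4.1.** We do not know whether condition (v) can be omitted from Theorem 3.2. In particular, exact solvability remains open for two criteria and a nonsmooth Lipschitz operator with a positive modulus.
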